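\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{R^*_{\mathrm{ad}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mis}{mis}

\title{On the Number of Independent Sets and\\ the Regret of Bandits with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit with graph feedback, pulling an arm reveals the losses of its neighbors in a graph $G$. When $G$ is a disjoint union of cliques of sizes $m_1,\dots,m_K$, Chen, He and Zhang showed that the minimax regret is $\Theta\big(\sqrt{T\sum_k\log(m_k+1)}\big)$. The sum in this formula is the logarithm of $Z(G)$, the number of independent sets of $G$.

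We prove that the minimax regret is $O\big(\sqrt{T\log Z(G)}\big)$ for \emph{every} undirected graph with self-loops, once $T$ exceeds a fixed polynomial in the number $N$ of arms. At such horizons this implies both the clique cover bound and the $O\big(\sqrt{\alpha T\log(eN/\alpha)}\big)$ bound, and it can be smaller than both by a factor of order $\sqrt{\log N}$.

We prove matching lower bounds for chordal graphs, for graphs without large induced stars (such as line graphs and unit disk graphs), and for graphs without large induced matchings. Against adaptive adversaries the bound is also tight for every cograph, that is, for every way of nesting experts and bandits.
\end{abstract}

\section{Introduction}

Consider a player who faces $N$ arms for $T$ rounds. In every round an adversary gives each arm a loss in $[0,1]$, and the player pulls one arm and pays its loss. The regret is the expected excess of the player's total loss over that of the best arm. Its minimax value depends on what the player sees. It is $\Theta(\sqrt{T\log N})$ if all losses are revealed~\cite{CBL06} and $\Theta(\sqrt{NT})$ if only the paid loss is revealed~\cite{AB09}. Bandit with graph feedback~\cite{MS11} contains both cases: the arms are the vertices of a graph $G$, and a pull reveals the losses in the neighborhood of the pulled arm.

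Let $G$ be undirected, with self-loops and independence number $\alpha$. For large $T$ the minimax regret lies between $\sqrt{\alpha T}$ and $\sqrt{\alpha T\log N}$, up to constants~\cite{ACG17}. Bandits sit at the lower end and experts at the upper end, so $\alpha$ alone does not determine the answer. Two finer upper bounds are known. Chen, He and Zhang~\cite{CHZ24} proved $O\big(\sqrt{T\sum_k\log(m_k+1)}\big)$ when $G$ is covered by cliques of sizes $m_1,\dots,m_K$, and they matched it when there are no edges between the cliques. Eldowa, Esposito, Cesari and Cesa-Bianchi~\cite{EECC23} proved $O\big(\sqrt{\alpha T\log(eN/\alpha)}\big)$. Neither bound implies the other.

Let $Z(G)$ be the number of independent sets of $G$, including the empty set. An independent set takes at most one vertex from each clique and has at most $\alpha$ vertices. Hence
\begin{equation}\label{eq:two}
\log Z(G)\le\sum_{k=1}^K\log(m_k+1)
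\qquad\text{and}\qquad
\log Z(G)\le\alpha\log\frac{eN}{\alpha},
\end{equation}
and the first inequality is an equality for a disjoint union of cliques. So the two regret bounds correspond to two estimates of one count. We show that the count itself bounds the regret, and that it gives the exact order on several large classes of graphs.

\subsection{Main Results}\label{sec:main}

Unless stated otherwise, graphs are undirected, have $N\ge2$ vertices, and have a self-loop at every vertex. We write $R^*(G,T)$ for the minimax regret against fixed loss sequences and $\Rad(G,T)$ for the minimax regret against adaptive adversaries. Always $R^*\le\Rad$. Definitions are in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:ub}
There are universal constants $C,C_0$ such that for every graph $G$ and every $T\ge N^{C_0}$,
\[
R^*(G,T)\le\Rad(G,T)\le C\sqrt{T\log Z(G)}.
\]
\end{theorem}

For the lower bounds, let $\beta(G)$ be the largest size of an independent set inside one neighborhood, and let $\nu(G)$ be the largest number of edges in an induced matching.

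\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ such that for every graph $G$ and all sufficiently large $T$:
\begin{enumerate}
\item[(a)] $R^*(G,T)\ge c\sqrt{T\log Z(G)}$ if $G$ is chordal;
\item[(b)] $R^*(G,T)\ge c\sqrt{T\log Z(G)/(\nu(G)+1)}$;
\item[(c)] $R^*(G,T)\ge c\sqrt{T\log Z(G)}\big/\beta(G)$.
\end{enumerate}
\end{theorem}

Part (c) settles the model of~\cite{CHZ24} with overlapping groups. Suppose that each arm belongs to a bounded number of groups, and that a pull reveals all groups containing the arm. Then $\beta(G)$ is bounded and the minimax regret is $\Theta\big(\sqrt{T\log Z(G)}\big)$. For example, if the arms are the edges of a network and a pull reveals all incident edges, then $Z(G)$ is the number of matchings of the network.

The graphs of~\cite{CHZ24} have two levels, a bandit choice among groups followed by an expert choice within a group. Alternating these two kinds of choice to any depth gives exactly the cographs.

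\begin{theorem}\label{thm:cograph}
For every cograph $G$ and all sufficiently large $T$, $\Rad(G,T)=\Theta\big(\sqrt{T\log Z(G)}\big)$. The constants are universal, and in particular do not depend on the depth.
\end{theorem}

The upper bound extends to directed graphs.

\begin{corollary}\label{cor:directed}
Theorem~\ref{thm:ub} holds for every directed graph with self-loops if $Z(G)$ is replaced by the number of vertex sets that induce no directed cycle other than self-loops.
\end{corollary}

Table~\ref{tab} collects the consequences. We do not claim that Theorem~\ref{thm:ub} is tight for every graph. For a uniformly random graph, $\log Z(G)$ has order $\log^2N$, and we expect the true regret to be smaller than our bound. We also do not claim that our algorithm is computationally efficient, and we leave open whether the condition $T\ge N^{C_0}$ can be removed.

\begin{table}[ht]
\centering\small
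\caption{Minimax regret for large $T$. Here $u(G)$ is the smallest of the right-hand sides in~\eqref{eq:two}, and $\sigma(G)$ is defined in~\eqref{eq:sigma}. Previous bounds are from~\cite{CHZ24,EECC23}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Graph Type & Previous Result & This Work\\
\midrule
General & $\Omega\big(\sqrt{T\sigma(G)}\big)$, $O\big(\sqrt{Tu(G)}\big)$ & $O\big(\sqrt{T\log Z(G)}\big)$\\
Chordal & same as general & $\Theta\big(\sqrt{T\log Z(G)}\big)$\\
Bounded $\beta$ (claw-free, unit disk) & same as general & $\Theta\big(\sqrt{T\log Z(G)}\big)$\\
Bounded $\nu$ & same as general & $\Theta\big(\sqrt{T(\alpha+\log N)}\big)$\\
Cographs, adaptive adversary & same as general & $\Theta\big(\sqrt{T\log Z(G)}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of Technique}

\subsubsection{The upper bound}

The algorithm of~\cite{CHZ24} gives the $k$-th clique a learning rate proportional to $\log(m_k+1)$. A general graph has no preferred cliques, so we let an optimization problem supply the rates. Give arm $i$ the weight $y_i\xi_i$, where the $\xi_i$ are independent exponential variables and $y_i$ decreases as the arm falls behind. Let $F(y)$ be the expected maximum weight of an independent set. Then $F(\one)$ is about $\log m$ on a clique of size $m$, it is additive over components, and it is $O(\log Z(G))$ on every graph. Our potential is a sum of copies of $F$ at geometric scales, and the player samples from its gradient.

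This potential is not separable, and one pull changes many coordinates at once. So it is not enough to bound the diagonal of the Hessian. We proceed in three steps. First, an exchange argument shows that the gradient at one scale puts enough mass next to \emph{every} independent set of the next finer scale. Second, the Hessian is dominated by a mixture of rank-one matrices, each supported on an independent set. Third, each of these sets gets its own low-variance loss estimate, and a least-squares projection merges these estimates into one vector.

\subsubsection{The lower bounds}

For chordal graphs we show that, after revealing $O(\alpha)$ bits about an independent set, half of the remaining entropy is carried by mutually non-adjacent sets of vertices. The lower bound of~\cite{CHZ24} then applies. For line graphs such sets need not exist. There we plant a good arm according to the marginals of a uniform independent set, and bound the likelihood that one pull can examine. For cographs we run fair random walks at the nodes of a tree, and let a walk move only when the player looks at it.

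\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ub} proves Theorem~\ref{thm:ub} and Corollary~\ref{cor:directed}. Section~\ref{sec:lb} proves Theorems~\ref{thm:lb} and~\ref{thm:cograph}. A smoothness lemma is proved in Appendix~\ref{app}.

\subsection{Related Works}

The dependence of the regret on $T$ was classified for all feedback graphs in~\cite{ACDK15}, and decompositions of the graph were studied in~\cite{HZ22}. Koc\'ak and Carpentier~\cite{KC23} determined the regret at all horizons up to logarithmic factors, and showed that it can be far below $\sqrt{\alpha T}$ at short horizons. First-order bounds in terms of $\alpha$, again up to logarithmic factors, appear in~\cite{ZZLM26}. For directed graphs, \cite{ACG17} proved $O(\sqrt{\mathrm{mas}\cdot T\log N})$, where $\mathrm{mas}$ is the largest size of an acyclic set. Corollary~\ref{cor:directed} refines this at long horizons.

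Several of our tools have earlier sources. Exponential perturbations of a combinatorial optimum appear in~\cite{KV05}, and expected perturbed maxima serve as bandit potentials in~\cite{ALT15}. The relation between such maxima and the logarithm of the size of a set family is due to Talagrand~\cite{Tal94} and Barvinok and Samorodnitsky~\cite{BS07}. Our projection resembles the estimator for linear bandits~\cite{DHK07}, and fitting the estimator to the potential follows the viewpoint of~\cite{LS20}. The second-moment step in Section~\ref{sec:star} builds on the calculation for one clique in~\cite{CHZ24}. Section~\ref{sec:cograph} adapts the mistake-tree lower bound of~\cite{BPS09}. A related use of adaptivity, for bandits with expert advice, appears in~\cite{CIM25}.

\subsubsection{Comparison with~\cite{CHZ24} and~\cite{EECC23}}

Take the complete multipartite graph with $m$ parts of size $n=\lceil\log m\rceil$. Then $\alpha\log(eN/\alpha)=n\log(em)$. Its cliques have at most $m$ vertices, so every clique cover has $\sum_k\log(m_k+1)\ge n\log(m+1)$. Both earlier upper bounds are therefore of order $\sqrt T\log N$. But $Z(G)=m(2^n-1)+1$, and the minimax regret is $\Theta(\sqrt{T\log N})$.

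The earlier lower bound can be off by the same factor. In the line graph of $K_n$, mutually non-adjacent sets of arms are vertex-disjoint subgraphs of $K_n$, so the bound of~\cite{CHZ24} has order $\sqrt{nT}$. Since $K_n$ has $e^{\Theta(n\log n)}$ matchings, the minimax regret is $\Theta(\sqrt{Tn\log n})$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical Notations}

Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line. For a vector $b$ and a set $S$, let $b(S)=\sum_{i\in S}b_i$. We write $\one_S$ for the indicator vector of $S$, $e_i=\one_{\{i\}}$, and $a\circ b$ for the entrywise product. Scalar functions act on vectors entrywise. The order $\preceq$ on matrices is the positive semidefinite order.

\subsection{Graph Theory}

Let $G=(V,E)$ with $|V|=N$. The neighborhood $\cN(i)$ contains $i$ itself, and $\cN(B)=\bigcup_{i\in B}\cN(i)$. Self-loops are ignored when we speak of independent sets and graph classes. Let $\cI$ be the family of independent sets, so $Z(G)=|\cI|$. Let $\cI(S)$ consist of those contained in $S$, and let $\alpha(S)$ be their largest size. We will use the \emph{exchange property}
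\begin{equation}\label{eq:exchange}
I,B\in\cI\quad\Longrightarrow\quad (I\setminus\cN(B))\cup B\in\cI .
\end{equation}

A graph is \emph{chordal} if it has no induced cycle of length at least four. The \emph{join} of graphs is their disjoint union together with all edges between them. A \emph{cograph} is a graph built from single vertices by disjoint unions and joins. Vertex sets are \emph{separated} if they are pairwise disjoint and no edge joins two of them. Define
\begin{equation}\label{eq:sigma}
\sigma(G)=\max\Big\{\sum_k\log(|S_k|+1):\ S_1,S_2,\dots\text{ are separated}\Big\}.
\end{equation}
Note that $\sigma(G)\ge\alpha\log2$ and $\sigma(G)\ge\log(N+1)$.

\subsection{Bandit with Graph Feedback}

The player knows $G$ and $T$. In round $t=0,\dots,T-1$ the adversary fixes $\ell^{(t)}\in[0,1]^V$. The player then pulls an arm $A_t$ and observes $\ell^{(t)}_i$ for every $i$ with $A_t\in\cN(i)$. The regret is
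\[
\max_{a\in V}\ \E\sum_{t=0}^{T-1}\big(\ell^{(t)}_{A_t}-\ell^{(t)}_a\big).
\]
Its minimax value is $R^*(G,T)$ if the loss sequence is fixed in advance, and $\Rad(G,T)$ if $\ell^{(t)}$ may depend on $A_0,\dots,A_{t-1}$. In both cases the maximum over $a$ is outside the expectation. We use one known lower bound.

\begin{proposition}[\cite{CHZ24}]\label{prop:chz}
For every graph $G$ and all sufficiently large $T$, $R^*(G,T)\ge c\sqrt{T\sigma(G)}$.
\end{proposition}

\section{The Upper Bound}\label{sec:ub}

\subsection{The Algorithm}

Let $\xi=(\xi_i)_{i\in V}$ be independent exponential variables with mean one. For nonnegative vectors $b,y$ and a set $S\subseteq V$, define
\[
f(b)=\max_{I\in\cI}b(I),\qquad F(y)=\E f(y\circ\xi),\qquad \Gamma(S)=F(\one_S),\qquad \Gamma=\Gamma(V).
\]
The function $F$ is convex, nondecreasing and homogeneous of degree one. Let $I_y$ be the set in $\cI(\supp y)$ that maximizes $(y\circ\xi)(I)$. It is almost surely unique, and
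\begin{equation}\label{eq:grad}
\partial_iF(y)=\E\big[\xi_i\one[i\in I_y]\big]\qquad\text{whenever }y_i>0.
\end{equation}
Clearly $\alpha(S)\le\Gamma(S)\le|S|$. Every $I\in\cI$ has $2^{|I|}\le Z(G)$, so Jensen's inequality gives
\[
e^{\Gamma/2}\le\sum_{I\in\cI}\E e^{\xi(I)/2}=\sum_{I\in\cI}2^{|I|}\le Z(G)^2.
\]
Thus $\Gamma\le4\log Z(G)$, and it suffices to bound the regret by $C\sqrt{\Gamma T}$.

Let $\bar s$ be the power of two in $[N,2N)$. A \emph{scale} is a number $s=2^k\le\bar s$ with $k\in\mathbb Z$. Put $\psi(z)=\max\{1-z,0\}^4$. For $x\in(0,\infty)^V$ define
\[
\Psi(x)=F(\psi(x)),\qquad
\Phi(x)=\sum_{\text{scales }s}s^{-2}\,\Psi(x/s)+\frac1N\sum_{i\in V}\frac1{x_i}.
\]
The term of scale $s$ involves only the arms in $S_s=\{i:x_i<s\}$, so the sum is locally finite. The function $\Phi$ is positive, strictly convex and strictly decreasing. The next lemma is proved in Appendix~\ref{app}.

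\begin{lemma}\label{lem:smooth}
$\Psi$ is three times continuously differentiable, and its third partial derivatives are bounded by a universal constant. Every derivative involving a coordinate $i$ with $x_i\ge1$ vanishes.
\end{lemma}

The algorithm sets $\eta=1/\sqrt{\Gamma T}$ and $L^{(0)}=0\in\mathbb R^V$. In round $t$ it does the following.

\paragraph{Normalizing:} Let $\lambda$ minimize $\Gamma\lambda+\Phi(L^{(t)}+\lambda\one)$ over $\lambda>-\min_iL^{(t)}_i$. Put $x=L^{(t)}+\lambda\one$ and $w=-\nabla\Phi(x)$. The objective is strictly convex and tends to infinity at both ends, so $\lambda$ is unique and $w(V)=\Gamma$.

\paragraph{Sampling:} Pull $A_t\sim p$, where $p=w/\Gamma$.

\paragraph{Estimating:} Let $U=S_{\bar s}$. For $i\notin U$, put $\hat\ell_i=\ell^{(t)}_i\one[A_t=i]/p_i$. On $U$, use the unbiased estimator $\hat\ell_U$ of Lemma~\ref{lem:est} below.

\paragraph{Updating:} Put $L^{(t+1)}=L^{(t)}+\eta\hat\ell$.

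\subsection{Analysis}

We first record that the normalization keeps the fine scales small.

\begin{lemma}\label{lem:apriori}
We have $\Phi(\one)\le2\Gamma$. In every round, $x_i\ge1/(3N^2)$ for all $i$, and $\Gamma(S_s)\le\Gamma\min\{1,192s^2\}$ for all scales $s<\bar s$.
\end{lemma}
\begin{proof}
Only the scales $s\ge2$ contribute to $\Phi(\one)$, and $\Psi\le\Gamma$. So $\Phi(\one)\le\Gamma/3+1\le2\Gamma$. Compare $\lambda$ with $\lambda'=1-\min_iL^{(t)}_i$. Since $\lambda'-\lambda<1$ and $L^{(t)}+\lambda'\one\ge\one$, we get $\Phi(x)\le\Gamma+\Phi(\one)\le3\Gamma$. The last term of $\Phi$ now gives $x_i\ge1/(3N\Gamma)\ge1/(3N^2)$. On $S_s$ we have $\psi(x_i/(2s))\ge1/16$, so the term of scale $2s$ gives $(2s)^{-2}\Gamma(S_s)/16\le3\Gamma$.
\end{proof}

\subsubsection{The cost of routing}

Fix $q\in(0,\infty)^V$. A \emph{routing} is a row-stochastic matrix $\pi$ with $\pi(i,v)=0$ unless $v\in\cN(i)$. For a vector $r\ge0$, the \emph{load} of $v$ is $g_v=q_v^{-1}\sum_ir_i\pi(i,v)$. Define
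\[
\cost_q(r)=\min_\pi\sum_vq_vg_v^2 .
\]
When $q$ is the sampling distribution, this will bound the second moment of an estimate of $\langle r,\ell\rangle$. The cost is homogeneous of degree $2$ in $r$ and of degree $-1$ in $q$, and $\cost_q(e_i)=1/q(\cN(i))$. By strict convexity the optimal loads are unique. In terms of them, put $\gamma_i(r)=\min_{v\in\cN(i)}g_v$.

\begin{lemma}\label{lem:route}
Let $\pi$ be an optimal routing for $r$.
\begin{enumerate}
\item[(a)] If $r_i\pi(i,v)>0$, then $g_v=\gamma_i(r)$. Hence $\cost_q(r)=\sum_ir_i\gamma_i(r)$.
\item[(b)] $\gamma_i(r)$ is nondecreasing in $r_i$.
\item[(c)] $\cost_q(\sqrt z\circ r)\le\sum_iz_ir_i\gamma_i(r)$ for every vector $z\ge0$.
\item[(d)] $\cost_q(r)\le2\int_0^\infty\max_{B\subseteq\supp r}\big[r(B)-a\,q(\cN(B))\big]\,da$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise, moving a little of the flow of $i$ from $v$ to a neighbor of smaller load would lower the cost. So $\sum_vq_vg_v^2=\sum_{i,v}r_i\pi(i,v)g_v=\sum_ir_i\gamma_i(r)$.

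(b) Let $g'$ be the optimal loads of another vector $r'$. Then
\[
\cost_q(r')\ge\sum_vq_v(2g_vg'_v-g_v^2)\ge2\langle\gamma(r),r'\rangle-\cost_q(r)=\cost_q(r)+2\langle\gamma(r),r'-r\rangle .
\]
Exchanging $r$ and $r'$ and adding gives $\langle\gamma(r')-\gamma(r),r'-r\rangle\ge0$. Now let $r'-r$ be a positive multiple of $e_i$.

(c) Use the same routing $\pi$. By Cauchy--Schwarz, $\big(\sum_i\sqrt{z_i}r_i\pi(i,v)\big)^2\le q_vg_v\sum_iz_ir_i\pi(i,v)$. Divide by $q_v$, sum over $v$, and use (a).

(d) Let $B_a=\{i\in\supp r:\gamma_i(r)>a\}$. Every $v\in\cN(B_a)$ has $g_v>a$. Therefore
\[
\cost_q(r)=2\sum_ir_i\gamma_i(r)-\sum_vq_vg_v^2
=2\int_0^\infty\big[r(B_a)-a\,q(\{v:g_v>a\})\big]da
\]
is at most $2\int_0^\infty[r(B_a)-a\,q(\cN(B_a))]\,da$.
\end{proof}

\subsubsection{The gradient observes every independent set}

The next lemma is the only place where the exchange property is used.

\begin{lemma}\label{lem:cover}
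Let $y\in[0,1]^V$ satisfy $y_i\ge1/16$ for all $i\in S$. Let $q\in(0,\infty)^V$ satisfy $q_j\ge y_j\partial_jF(y)$ for all $j\in\supp y$. Then $q(\cN(i))\ge1/16$ for all $i\in S$, and
\[
\E\max_{I\in\cI(S)}\cost_q(\xi\circ\one_I)\le2^{10}\,\Gamma(S).
\]
\end{lemma}
\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. Let $b=y\circ\xi'$, and let $I'\in\cI(\supp y)$ be the maximizer for $b$. By~\eqref{eq:grad}, $\E\,b(I'\cap W)\le q(W)$ for every fixed set $W$. For $B\in\cI(S)$, the exchange property and the optimality of $I'$ give $b(I'\cap\cN(B))\ge b(B)$. Taking expectations,
\begin{equation}\label{eq:hall}
q(\cN(B))\ge y(B)\ge|B|/16 .
\end{equation}
This proves the first claim.

Fix $h\ge0$. Put $\tilde b_i=y_i\max\{\xi'_i,\xi_i-h\}$ for $i\in S$, and $\tilde b_i=b_i$ otherwise. For $z\ge0$,
\[
\Pr[\max\{\xi_i',\xi_i-h\}>z]\le e^{-z}(1+e^{-h})\le\exp(-z+e^{-h}).
\]
So this maximum is stochastically dominated by $\xi_i'+e^{-h}$. The coordinates are independent and $f$ is monotone, so
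\[
\E f(\tilde b)\le F(y)+e^{-h}\alpha(S).
\]
On the other hand, $\tilde b\ge b$, and $\tilde b_i\ge(\xi_i-h)/16$ on $S$. For every $B\in\cI(S)$, the exchange property gives
\[
f(\tilde b)\ge f(b)-b(I'\cap\cN(B))+\big(\xi(B)-h|B|\big)/16 .
\]
We may choose $B$ as any function of $\xi$ and then average over $\xi'$. With~\eqref{eq:hall}, this yields
\[
\E\max_{B\in\cI(S)}\big[\xi(B)/16-(h+1)\,q(\cN(B))\big]\le e^{-h}\alpha(S).
\]
Now apply Lemma~\ref{lem:route}(d). For $a\ge1$ use the last display with $h=a-1$. For $a<1$ bound the integrand by $\max_{B\in\cI(S)}\xi(B)/16$. We obtain
\[
\E\max_{I\in\cI(S)}\cost_q(\xi\circ\one_I/16)\le2\big(\Gamma(S)/16+\alpha(S)\big)\le4\Gamma(S).
\]
Multiplying by $16^2$ finishes the proof.
\end{proof}

\subsubsection{The Hessian}

\begin{lemma}\label{lem:hess}
Let $x\in(0,\infty)^V$, and suppose $S=\{i:x_i<1\}$ is nonempty. There is a finite measure $\mu_x$ on nonnegative vectors supported in $S$ such that $\nabla^2\Psi(x)\preceq\int rr^\top d\mu_x(r)$ and, for every $q\in(0,\infty)^V$,
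\[
\int\cost_q(r)\,d\mu_x(r)\le32\,\E\max_{I\in\cI(S)}\cost_q(\xi\circ\one_I)+\frac{12\,\Gamma(S)}{\min_{i\in S}q(\cN(i))}.
\]
\end{lemma}
\begin{proof}
Let $y=\psi(x)$, so that $\supp y=S$. By Lemma~\ref{lem:smooth} we may work with the coordinates in $S$ only.

\emph{A measure on ties.} For an ordered pair of distinct sets $I,J\in\cI(S)$, consider the points $\xi\in(0,\infty)^S$ at which both $I$ and $J$ have maximum weight for $y\circ\xi$. These points lie in a hyperplane with normal $n=y\circ(\one_I-\one_J)$. Give them the surface measure multiplied by $e^{-\xi(S)}/\|n\|_2$. Summing over all pairs defines a measure $\omega$ on triples $(\xi,I,J)$. It is invariant under swapping $I$ and $J$.

Fix $i\in S$, and condition on the other coordinates $\xi_{-i}$. Almost surely there is a unique best set $I$ among those containing $i$, and a unique best set $J$ among those avoiding $i$. Put
\[
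\tau=\frac{(y\circ\xi)(J)-(y\circ\xi)(I\setminus\{i\})}{y_i}\ge0 .
\]
Then $I_y=I$ if $\xi_i>\tau$, and $I_y=J$ if $\xi_i<\tau$. Let $\bar\xi$ be $\xi$ with $\xi_i$ replaced by $\tau$. On a hyperplane with $i\in I\setminus J$, the surface measure equals $(\|n\|_2/y_i)\,d\xi_{-i}$. Hence, for every nonnegative or integrable function $\varphi$,
\begin{equation}\label{eq:tie}
y_i\int\one[i\in I\setminus J]\,\varphi(\xi,I,J)\,d\omega=\E\big[\one[\tau>0]\,e^{-\tau}\varphi(\bar\xi,I,J)\big].
\end{equation}
In particular $\omega$ is finite. Since $e^{-\tau}=\Pr[\xi_i>\tau\mid\xi_{-i}]$, every nonnegative $\varphi(\xi,I)$ that is nondecreasing in $\xi_i$ satisfies
\begin{equation}\label{eq:charge}
y_i\int\one[i\in I\setminus J]\,\varphi(\xi,I)\,d\omega\le\E\big[\one[i\in I_y]\,\varphi(\xi,I_y)\big].
\end{equation}

\emph{The Hessian of $F$.} In the formula $\partial_jF=\E[\xi_j\one[j\in I_y]]$, integrate over $\xi_i$ first. The variable $y_i$ enters only through $\tau$, and $\partial\tau/\partial y_i=-\tau/y_i$. So
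\[
\partial_i\partial_jF(y)=\frac1{y_i}\E\big[e^{-\tau}\,\bar\xi_i\bar\xi_j\,(\one_I-\one_J)_j\big]
=\frac12\int\xi_i\xi_j\,(\one_I-\one_J)_i(\one_I-\one_J)_j\,d\omega,
\]
where the second equality uses~\eqref{eq:tie} and the symmetry of $\omega$. Using $(a-b)^2\le2a^2+2b^2$ and the symmetry again,
\[
u^\top\nabla^2F(y)\,u\le2\int\langle u,\xi\circ\one_{I\setminus J}\rangle^2\,d\omega\qquad\text{for all }u .
\]

\emph{The measure $\mu_x$.} We have $\psi'(x_i)=-4y_i^{3/4}$ and $0\le\psi''(x_i)\le12$. Let $\mu_x$ be the sum of two parts. The first is the image of $2\omega$ under
\[
(\xi,I,J)\longmapsto r=4y^{3/4}\circ\xi\circ\one_{I\setminus J}.
\]
The second has an atom of mass $12\,\partial_iF(y)$ at $e_i$ for each $i\in S$. The chain rule gives $\nabla^2\Psi(x)\preceq\int rr^\top d\mu_x$.

For $r$ in the first part, Lemma~\ref{lem:route}(c) and $y_i^{3/2}\le y_i$ give
\[
\cost_q(r)\le16\sum_{i\in I\setminus J}y_i\,\xi_i\,\gamma_i(\xi\circ\one_I).
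\]
By Lemma~\ref{lem:route}(b), inequality~\eqref{eq:charge} applies to $\varphi=\xi_i\gamma_i(\xi\circ\one_I)$. So the first part contributes at most
\[
32\,\E\sum_{i\in I_y}\xi_i\gamma_i(\xi\circ\one_{I_y})=32\,\E\cost_q(\xi\circ\one_{I_y}).
\]
For the second part, use $\cost_q(e_i)=1/q(\cN(i))$ and $\sum_{i\in S}\partial_iF(y)=\E\,\xi(I_y)\le\Gamma(S)$.
\end{proof}

\subsubsection{The estimator}

Fix a round, with its vectors $x,w,p$, its set $U$ and its loss vector $\ell$. Let $A\sim p$ be the pulled arm. We extend vectors indexed by $U$ by zeros.

\begin{lemma}\label{lem:est}
There is a vector $\hat\ell_U\in\mathbb R^U$, determined by $x$, $A$ and the observed losses, such that
\[
\E\,\hat\ell_U=\ell\circ\one_U,\qquad
\E\big[\hat\ell_U^\top\nabla^2\Phi(x)\,\hat\ell_U\big]\le C\Gamma^2,\qquad
\|\hat\ell_U\|_2\le CN^7\ \text{ always}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the sum of $s^{-4}\mu_{x/s}$ over the scales with $S_s\ne\emptyset$, together with an atom of mass $2/(Nx_i^3)$ at $e_i$ for each $i\in U$. Let $M=\int rr^\top d\mu$, viewed as a $U\times U$ matrix. By Lemma~\ref{lem:hess}, $M$ dominates the $U\times U$ block of $\nabla^2\Phi(x)$. Because of the atoms, all eigenvalues of $M$ are at least $1/(4N^4)$. We claim that
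\begin{equation}\label{eq:total}
\int\cost_w(r)\,d\mu\le C\Gamma,\qquad\text{equivalently}\qquad\int\cost_p(r)\,d\mu\le C\Gamma^2 .
\end{equation}

\emph{Scales $s<\bar s$.} Let $y=\psi(x/(2s))$. Since $|\psi'|\ge\psi$, the term of scale $2s$ in $\Phi$ gives $w_j\ge(2s)^{-3}y_j\partial_jF(y)$ on $\supp y$. So Lemma~\ref{lem:cover} applies with $S=S_s$ and $q=8s^3w$. With Lemmas~\ref{lem:hess} and~\ref{lem:apriori}, we get
\[
s^{-4}\int\cost_w(r)\,d\mu_{x/s}\le C\,\Gamma(S_s)/s\le C\Gamma\min\{s,1/s\}.
\]
These bounds sum to at most $C\Gamma$.

\emph{The scale $\bar s$.} On $U$ we have $w_i\ge1/(N\bar s^2)$. Routing each arm to itself gives $\cost_w(r)\le N\bar s^2\|r\|_2^2$ for $r$ supported in $U$. Since $\E\|\xi\|_2^2=2N$, Lemma~\ref{lem:hess} bounds the contribution of this scale by $76N^2/\bar s^2\le76$.

\emph{The atoms.} Every arm satisfies $w(\cN(i))\ge2^{-10}x_i^{-3}$. If $x_i<\bar s/2$, this is the first claim of Lemma~\ref{lem:cover} at the scale with $s/2\le x_i<s$. Otherwise $x_i\ge N/2$, and $w_i\ge1/(Nx_i^2)\ge1/(2x_i^3)$. So the atoms contribute at most $2^{11}$. This proves~\eqref{eq:total}.

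For each $r$, let $\pi_r$ be the optimal routing for $\cost_p(r)$ of least Euclidean norm. Define
\[
X_r=\frac1{p_A}\sum_ir_i\,\pi_r(i,A)\,\ell_i,\qquad\qquad \hat\ell_U=M^{-1}\int rX_r\,d\mu(r).
\]
Only observed losses appear in $X_r$. We have $\E X_r=\langle r,\ell\rangle$, so $\hat\ell_U$ is unbiased. Also $0\le X_r\le g_A$, where $g$ is the vector of loads of $\pi_r$ with respect to $p$. Hence $\E X_r^2\le\cost_p(r)$. By Cauchy--Schwarz,
\[
\hat\ell_U^\top M\hat\ell_U=\int\langle\hat\ell_U,r\rangle X_r\,d\mu\le\big(\hat\ell_U^\top M\hat\ell_U\big)^{1/2}\Big(\int X_r^2\,d\mu\Big)^{1/2}.
\]
Thus $\hat\ell_U^\top M\hat\ell_U\le\int X_r^2\,d\mu$, and~\eqref{eq:total} gives the second assertion.

If $g_A>0$, then Lemma~\ref{lem:route}(a) gives an arm $i\in U$ with
\[
g_A=\gamma_i(r)\le g_i\le\|r\|_1/p_i\le4N^4\|r\|_1 .
\]
Moreover $\|r\|_1^2=(\sum_vp_vg_v)^2\le\cost_p(r)$. So all the integrals above converge, and $\int X_r^2\,d\mu\le CN^{10}$ always. The eigenvalue bound on $M$ now gives $\|\hat\ell_U\|_2^2\le CN^{14}$.
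\end{proof}

\subsubsection{The regret of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Choose $C_0$ so large that $T\ge N^{C_0}$ implies $\eta\le N^{-33}$ and $\eta\|\hat\ell_U\|_2\le1/(6N^2)$. We have not tried to optimize these exponents.

Fix a round. By Lemma~\ref{lem:apriori}, all coordinates stay at least $1/(6N^2)$ on the segment from $x$ to $x+\eta\hat\ell_U$. There, by Lemma~\ref{lem:smooth}, the third partial derivatives of $\Phi$ are at most $CN^{10}$ in absolute value. The cubic Taylor remainder is therefore at most $CN^{10}\eta^3\|\hat\ell_U\|_1^3\le CN^{33}\eta^3\le C\eta^2$.

For $i\notin U$ we have $\hat\ell_i\ge0$, so this coordinate affects only the last term of $\Phi$. For that term we use $1/(x_i+z)\le1/x_i-z/x_i^2+z^2/x_i^3$, valid for $z\ge0$. Altogether,
\[
\Phi(x+\eta\hat\ell)\le\Phi(x)-\eta\langle w,\hat\ell\rangle+\frac{\eta^2}2\,\hat\ell_U^\top\nabla^2\Phi(x)\,\hat\ell_U+\eta^2\sum_{i\notin U}\frac{\hat\ell_i^{\,2}}{Nx_i^3}+C\eta^2 .
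\]
Condition on the past, which fixes $\ell^{(t)}$. For $i\notin U$ we have $\E\,\hat\ell_i^{\,2}\le1/p_i=\Gamma Nx_i^2$ and $x_i\ge N$. So the sum over $i\notin U$ has expectation at most $\Gamma$.

Let $P(L)=\min_\lambda\{\Gamma\lambda+\Phi(L+\lambda\one)\}$. Keeping the old $\lambda$ after the update and using Lemma~\ref{lem:est}, we get
\[
\E\big[P(L^{(t+1)})-P(L^{(t)})\big]\le-\eta\Gamma\,\E\,\ell^{(t)}_{A_t}+C\eta^2\Gamma^2 .
\]
We have $P(0)\le\Gamma+\Phi(\one)\le3\Gamma$. For every arm $a$ we have $P(L)\ge-\Gamma L_a$, because $\lambda>-L_a$ and $\Phi>0$. Also $\E L^{(T)}_a=\eta\,\E\sum_t\ell^{(t)}_a$. Summing over $t$ and dividing by $\eta\Gamma$ gives
\[
\E\sum_{t=0}^{T-1}\big(\ell^{(t)}_{A_t}-\ell^{(t)}_a\big)\le\frac3\eta+C\eta\Gamma T\le C\sqrt{T\log Z(G)}.\qedhere
\]
\end{proof}

\subsection{Directed Graphs with Self-loops}

\begin{proof}[Proof of Corollary~\ref{cor:directed}]
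The proof above used three facts about the graph. The family $\cI$ contains all singletons and is closed under subsets. Each $\cN(i)$ contains $i$ and consists of arms whose pull reveals $i$. Finally, the exchange property~\eqref{eq:exchange} holds.

For a directed graph, let $\cN(i)$ be the set of in-neighbors of $i$, and let $\cI$ be the family of acyclic sets. The first two facts are clear. For the third, no edge goes from $I\setminus\cN(B)$ to $B$. So a cycle in their union would lie inside one of these two acyclic sets.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lb}

Let $\mis(G)$ be the number of maximal independent sets of $G$. Clearly $Z(G)\le2^\alpha\mis(G)$.

\subsection{Chordal Graphs and Graphs without Large Induced Matchings}

Parts (a) and (b) of Theorem~\ref{thm:lb} follow from Proposition~\ref{prop:chz} and the next two lemmas.

\begin{lemma}
If $G$ is chordal, then $\log Z(G)\le6\sigma(G)$.
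\end{lemma}
\begin{proof}
By Gavril's theorem~\cite{Gav74}, there are subtrees $\mathcal T_v$ ($v\in V$) of a tree $\mathcal T$ such that two vertices are adjacent exactly when their subtrees meet. Root $\mathcal T$. Repeatedly choose, among the subtrees with no marked node, one whose top node is deepest, and mark that node. Any other subtree that had no marked node and meets the chosen one contains this node. So the chosen subtrees are disjoint. At the end at most $\alpha$ nodes are marked, and every $\mathcal T_v$ contains one.

Let $X$ be the closure of the marked nodes under lowest common ancestors. Then $|X|\le2\alpha$. Make $X$ a tree by joining each node to its nearest proper ancestor in $X$. Consecutive nodes of $X$ on any path of $\mathcal T$ are adjacent in this tree, since their lowest common ancestor must be one of them. Hence every subtree of $\mathcal T$ meets $X$ in a connected set.

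The \emph{shape} of an independent set $I$ is the family $\{\mathcal T_v\cap X:v\in I\}$ of disjoint nonempty connected subsets of $X$. A shape is specified by saying, for each node, whether it is uncovered, is the top of its set, or lies in the same set as its parent. So there are at most $9^\alpha$ shapes. Let $\{X_1,\dots,X_K\}$ be the most frequent shape, and put $S_k=\{v:\mathcal T_v\cap X=X_k\}$. Then $Z(G)\le9^\alpha\prod_k|S_k|$.

Suppose $u\in S_k$ and $v\in S_l$ are adjacent, with $k\ne l$. Then $\mathcal T_u\cup\mathcal T_v$ is a subtree, so $X_k\cup X_l$ is connected and an edge of $X$ joins $X_k$ to $X_l$. The pairs $\{k,l\}$ joined in this way form a minor of a tree, hence a forest. Color this forest with two colors. The sets $S_k$ of one color are separated, so $\sum_k\log|S_k|\le2\sigma(G)$. Finally, $\alpha\log9\le4\sigma(G)$.
\end{proof}

\begin{lemma}
Every graph satisfies $\log Z(G)\le(2\nu(G)+1)\,\sigma(G)$.
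\end{lemma}
\begin{proof}
It suffices to show $\mis(G)\le N^{2\nu(G)}$. This is known~\cite{BY89,Ale91}, and we recall the proof, by induction on $\nu$. The case $\nu=0$ is trivial.

Let $v$ be a vertex of an induced subgraph $H$. The map $I\mapsto I\setminus\{v\}$ is injective on the maximal independent sets of $H$. Suppose the image of $I$ is not maximal in $H-v$. Then $v\in I$, and some neighbor $u\ne v$ of $v$ has no neighbor in $I\setminus\{v\}$. So $I\setminus\{v\}$ is a maximal independent set of $H-\cN(\{u,v\})$, whose induced matchings have at most $\nu-1$ edges. Deleting the vertices one at a time gives $\mis(G)\le1+\binom N2N^{2\nu-2}\le N^{2\nu}$.
\end{proof}

\subsection{Graphs without Large Induced Stars}\label{sec:star}

We use the weighted Caro--Wei inequality, as in~\cite{MS11}: for positive weights $z$ and any $W\subseteq V$,
\begin{equation}\label{eq:cw}
\sum_{i\in W}\frac{z_i}{z(\cN(i))}\le\alpha(W).
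\end{equation}
To see it, give each arm $i$ an exponential clock of rate $z_i$. The arms that ring first in their own neighborhoods form an independent set, and the left side is the expected number of them in $W$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
Write $\beta=\beta(G)$. Let $\rho_i$ be the probability that a uniformly random independent set contains $i$. Then $\rho(\cN(i))\le\beta$. Put
\[
h_i=\min\{\log(e/\rho_i),\log(eN)\},\qquad H=\sum_i\rho_ih_i .
\]
Subadditivity of entropy gives $\log Z(G)\le\sum_i\rho_i\log(e/\rho_i)$. The truncation in $h_i$ lowers each term by at most $1/(eN)$. Since $Z(G)\ge3$, we get $H\ge\frac12\log Z(G)$. If $H<96\beta^2\log(eN)$, the claim follows from Proposition~\ref{prop:chz} and $\sigma(G)\ge\log(N+1)$. So assume the opposite, and put
\[
\eps^2=\frac{H}{384\beta^2T},\qquad k_i=\Big\lfloor\frac{h_i}{8\eps^2}\Big\rfloor\le\frac T2 .
\]
For large $T$ we have $\eps<1/2$.

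In instance $0$ all losses are independent fair bits. In instance $i$ the losses of arm $i$ have mean $\frac12-\eps$ instead. We may generate the game by giving each arm its own sequence of losses and showing the next entry whenever the arm is observed. Let $\Lambda_i$ be the likelihood ratio of instance $i$ to instance $0$ on the first $k_i$ entries of arm $i$. In instance $0$ the $\Lambda_i$ are independent with mean one, and
\[
\E_0\Lambda_i^2=(1+4\eps^2)^{k_i}\le e^{h_i/2}\le\sqrt{e/\rho_i}.
\]
Fix an algorithm, and let $n_i$ be the number of rounds in which it observes arm $i$. The event $n_i>k_i$ depends on the sequence of arm $i$ only through its first $k_i$ entries. So $\Pr_i[n_i>k_i]=\E_0\big[\Lambda_i\one[n_i>k_i]\big]$.

Put $z_i=\rho_i\Lambda_i$, and call $i$ \emph{good} if $z(\cN(i))\le12\beta$. By independence,
\[
\E_0\big[\Lambda_i\,z(\cN(i))\big]\le\beta+\sqrt{e\rho_i}\le3\beta,
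\]
so $\E_0\big[\Lambda_i\one[i\text{ is not good}]\big]\le1/4$ by Markov's inequality. By~\eqref{eq:cw}, for every arm $v$ and every outcome,
\[
\sum_{i\in\cN(v),\ i\text{ good}}z_i\le12\beta\sum_{i\in\cN(v)}\frac{z_i}{z(\cN(i))}\le12\beta^2 .
\]
Summing this over the $T$ pulls gives $\sum_{i\text{ good}}z_in_i\le12\beta^2T$. Also $n_i>k_i$ implies $h_i\le8\eps^2n_i$. Therefore
\[
\sum_i\rho_ih_i\Pr\nolimits_i[n_i>k_i]\le\frac H4+8\eps^2\cdot12\beta^2T=\frac H2 .
\]
So some arm $i$ has $\Pr_i[n_i\le k_i]\ge1/2$. On this event the algorithm pulls $i$ at most $T/2$ times. Its expected regret in instance $i$ is thus at least $\eps T/4\ge c\sqrt{T\log Z(G)}/\beta$. By averaging, the same holds for some fixed loss sequence.
\end{proof}

\subsection{Cographs}\label{sec:cograph}

A \emph{design} in a graph $G$ is a rooted tree whose leaves are distinct arms. The \emph{support} of a node is the set of leaves below it. Every node has a \emph{rank} and is of one of three kinds.
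\begin{itemize}
\item A leaf has rank $0$.
\item A \emph{parallel node} has children with separated supports. Its rank is the sum of their ranks.
\item A \emph{choice node} has two children of equal rank, labeled $+$ and $-$. Its rank is one more than theirs.
\end{itemize}
Let $\rk(G)$ be the largest rank of the root of a design. The next lemma holds for all graphs.

\begin{lemma}\label{lem:tape}
If $d=\rk(G)$ and $T\ge dN^2$, then $\Rad(G,T)\ge\sqrt{dT}/12$.
\end{lemma}
\begin{proof}
Fix a design of rank $d$, which is at least one since $N\ge2$. Let $h=\lceil\sqrt{2T/d}\rceil\ge N$. Give each choice node an infinite tape of independent fair signs. Its \emph{winner} is the child $+$ or $-$ according to whether the partial sums of the tape first reach $h$ or $-h$. The \emph{position} of the node is the sum of the signs read so far. The node is \emph{finished} when its position is $\pm h$.

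\emph{The adversary.} Descend from the root, going from a parallel node to all its children and from a finished choice node to its winner. The descent stops at leaves and at unfinished choice nodes. We call the latter \emph{active}. The supports of the nodes where it stops are separated, and we call the arms in them \emph{alive}.

If $\zeta$ is the next unread sign of an active node, the arms below its child $\pm$ get loss $(1\mp\zeta)/2$. All other alive arms get loss $1/2$, and arms that are not alive get loss $1$. After the round, an active node reads its next sign if an arm in its support was observed.

Given the past, all unread signs are fair. So the player's expected total loss is $(T+D)/2$, where $D$ is the expected number of pulls of arms that are not alive. A pull of an alive arm advances at most one tape, and any other pull advances at most $N$. The sum of the squared positions, minus the number of signs read, is a martingale. Hence the expected number of nodes finished by the end is at most
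\begin{equation}\label{eq:fin}
\frac{T+ND}{h^2}\le\frac{d\,(T+ND)}{2T}.
\end{equation}

\emph{The comparator.} Choose an arm $a$ by walking down from the root. At a choice node, go to its winner. At a parallel node, pick a child with probability proportional to its rank, using fresh randomness (pick any child if the rank is zero). The arm $a$ is alive in every round. From position $k$, the expected sign of the winner is $k/h$. So at an active node, the expected product of the next sign and the sign of the winner is $1/h$. Consequently
\[
\E\,\ell^{(t)}_a=\frac12-\frac1{2h}\Pr[a\text{ is below an active node in round }t].
\]

Condition on the past. Along the descent, the probability that the walk visits a node, divided by the rank of the node, starts at $1/d$ and never decreases. So $a$ is below a given active node of rank $d'$ with probability at least $d'/d$. The ranks of the active nodes sum to $d$ minus the number of finished nodes. By~\eqref{eq:fin}, the expected regret against $a$ is at least
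\[
\frac D2+\frac T{2h}\Big(1-\frac{T+ND}{2T}\Big)=\frac T{4h}+\frac D2-\frac{ND}{4h}\ge\frac T{4h}\ge\frac{\sqrt{dT}}{12}.
\]
The tapes and $a$ can be drawn before the game. Fixing their best outcome gives an adaptive adversary and a fixed arm with at least this regret.
\end{proof}

\begin{lemma}\label{lem:rank}
If $G$ is a cograph, then $Z(G)\le2^{\rk(G)+3\alpha}$.
\end{lemma}
\begin{proof}
We show by induction that $\mis(G)\le2^{\rk(G)+2\alpha-1}$, and that $\mis(G)\le2^{\rk(G)+2\alpha-2}$ if $G$ is a single vertex or is disconnected. This is clear for a single vertex. If $G$ has at least two components, then $\mis$ is multiplicative over them, $\alpha$ is additive, and $\rk$ is superadditive. The stronger bound follows.

Otherwise $G$ is the join of cographs $G_1,\dots,G_m$, each of which is a single vertex or is disconnected. Take a design of largest rank in each $G_k$. As long as two designs have equal rank, combine them under a new choice node. This preserves the sum of $2^{\text{rank}}$ over the designs. At the end all ranks are distinct and at most $\rk(G)$, so $\sum_k2^{\rk(G_k)}<2^{\rk(G)+1}$. Hence
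\[
\mis(G)=\sum_k\mis(G_k)\le2^{2\alpha-2}\sum_k2^{\rk(G_k)}\le2^{\rk(G)+2\alpha-1}.
\]
The lemma follows from $Z(G)\le2^\alpha\mis(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cograph}]
The upper bound is Theorem~\ref{thm:ub}. For large $T$, Lemma~\ref{lem:tape} and Proposition~\ref{prop:chz} give $\Rad(G,T)\ge c\sqrt{T\max\{\rk(G),\alpha\}}$. By Lemma~\ref{lem:rank} this is at least $c\sqrt{T\log Z(G)}$.
\end{proof}

\appendix

\section{Smoothness of the Potential}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $y_j>0$, the variable $b_j=y_j\xi_j$ has density $y_j^{-1}e^{-b_j/y_j}$. The $k$-th derivative of this density in $y_j$ equals the density times $y_j^{-k}Q_k(\xi_j)$, for a fixed polynomial $Q_k$. So every partial derivative of $F$ in positive coordinates exists and has the form
\[
\E\Big[f(y\circ\xi)\prod_jy_j^{-k_j}Q_{k_j}(\xi_j)\Big],
\]
where the product is over the differentiated coordinates. This expression is jointly continuous in $y$, also at points where some of the other coordinates vanish.

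Next write $\partial_iF=y_i^{-1}\E\big[b_i\one[i\in I_y]\big]$. The event $i\in I_y$ is determined by $b$, so we can again differentiate the density. For positive coordinates $i,j,k$, not necessarily distinct, this gives
\[
|\partial_iF|\le1,\qquad|\partial_i\partial_jF|\le C/y_j,\qquad|\partial_i\partial_j\partial_kF|\le C/(y_jy_k).
\]
The derivatives are symmetric in their indices. Taking geometric means of these bounds,
\[
|\partial_i\partial_jF|\le Cy_i^{-1/3}y_j^{-2/3},\qquad|\partial_i\partial_j\partial_kF|\le C(y_iy_jy_k)^{-2/3}.
\]

Now let $y=\psi(x)\in[0,1]^V$. The first three derivatives of $\psi$ at $x_i$ have absolute values $4y_i^{3/4}$, $12y_i^{1/2}$ and $24y_i^{1/4}$. Off the hyperplanes $\{x_j=1\}$, the chain rule therefore bounds every partial derivative of $\Psi$ of order at most three that involves $i$ by $Cy_i^{1/12}$. Such a derivative is zero when $x_i>1$, and it tends to zero uniformly as $x_i\to1$. Together with the first paragraph, this shows that all derivatives of order at most three extend continuously across the hyperplanes. Since $\Psi$ is continuous, the lemma follows.
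\end{proof}

\end{document}
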